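\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Analytic Approximation of Strongly Quasiconvex Functions and a Characterization of the Strong Sublevel Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{We prove that a proper function on $\R^n$ is lower semicontinuous and strongly quasiconvex with modulus $\gamma>0$ if and only if it is an epigraphical limit of real analytic strongly quasiconvex functions with the same modulus. If the function is real-valued, or bounded above on its domain, such an analytic function can be inserted between it and any continuous strict minorant. At points of the domain, the possible limits of gradients of approximating functions are exactly the elements of the $(1,\gamma)$-strong sublevel subdifferential. For programs with real-valued, lower semicontinuous, strongly quasiconvex data, this describes the Karush-Kuhn-Tucker (KKT) conditions based on that subdifferential as limits of classical ones. For real-valued functions the construction also gives an explicit differentiable envelope, which keeps one fifth of the modulus and satisfies dimension-free estimates.}

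\maketitle

\section{Introduction}

Quasiconvex programming began as a smooth theory. Motivated by consumer choice, Arrow and Enthoven \cite{AE} gave conditions under which the KKT system of a differentiable quasiconvex program is sufficient for global optimality. Polyak \cite{P} then singled out the strongly quasiconvex functions. Their modulus controls the growth around the minimizer and the linear rates of proximal and gradient methods \cite{Lara,LMV}; see \cite{GLM} for a survey.

Such functions may be nonsmooth and even discontinuous \cite{HLY}. To treat them, Kabgani and Lara \cite{KL} introduced the strong subdifferentials, and Lara and Ramos \cite{LR} recently used these to state KKT and Fritz-John conditions. This raises two questions. Is the nonsmooth class the closure of the smooth one? And do strong subgradients come from gradients, or are they one convenient substitute among many?

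In convex analysis both answers are classical. A proper lower semicontinuous (lsc) convex function is the increasing limit of its Moreau envelopes, and by Attouch's theorem \cite{Att} their gradients converge graphically to the subdifferential. Global approximation by analytic convex functions is due to Azagra \cite{Az}, after work of Greene and Wu \cite{GW}. The usual tools fail for strongly quasiconvex functions. Mollification averages translates, and the sum of two translates need not be quasiconvex \cite[Example 6.5]{NS}. The Moreau envelope need not be quasiconvex either (Example \ref{ex:moreau}). Kannai \cite{Kan} and Mas-Colell \cite{MC} approximated convex preferences by concavifiable and by smooth ones, but those results are ordinal and control no modulus. Recent work gives nonsmooth characterizations of strong quasiconvexity \cite{HL,MHSL} and extension theorems for quasiconvex functions \cite{DV}. We know of no earlier smoothing theorem that preserves the modulus, even up to a constant factor.

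We answer both questions, keeping the modulus exactly. Let $h$ be proper, lsc and strongly quasiconvex on $\R^n$ with modulus $\gamma>0$.
\begin{itemize}
\item If $h$ is real-valued or bounded above on its domain, and $\ell<h$ is continuous, then some real analytic strongly quasiconvex $\phi$ with modulus $\gamma$ satisfies $\ell<\phi<h$ on $\R^n$ (Theorem \ref{theo:sandwich}). The hypothesis on $h$ cannot be dropped, and the analogous statement for strongly convex functions is false.
\item Without that hypothesis, $h$ is still the pointwise and epigraphical limit of such analytic functions. At points of its domain, the limits of gradients are exactly the elements of the strong sublevel subdifferential $\partial_{1,\gamma}h$ (Theorem \ref{theo:gradients}). Hence $\partial_{1,\gamma}$ is the smallest subdifferential on the class that contains gradients and is stable under epigraphical limits.
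\end{itemize}

The method is to integrate, over the levels $s$, the squared distance to the sublevel set $[h\le s]$. The result is a differentiable convex function. We show that its curvature retains the modulus of $h$, with a loss that can be controlled by the choice of the weight.

Section \ref{sec:2} collects the preliminaries. Section \ref{sec:3} proves the curvature inequality and derives an explicit envelope. Section \ref{sec:4} contains the approximation theorem, and Section \ref{sec:5} the description of the subdifferential. Optimality conditions are treated in Section \ref{sec:6}, and Section \ref{sec:7} concludes.

\section{Preliminaries}\label{sec:2}

\subsection{Tools from variational analysis}

We work in Euclidean $\R^n$, with closed unit ball $\B$. For $h:\R^n\to\R\cup\{+\infty\}$ we write $[h\le s]:=\{x: h(x)\le s\}$ and $S_h(x):=[h\le h(x)]$. For differentiable $G$ we set
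\[
D_G(y,z):=G(y)-G(z)-\langle\nabla G(z),y-z\rangle .
\]

A sequence $h_k$ \emph{epi-converges} to $h$ if, for every $x$, we have $\liminf h_k(x^k)\ge h(x)$ for all sequences $x^k\to x$, and $\limsup h_k(x^k)\le h(x)$ for at least one. Epi-limits are lsc; see \cite[Chapter 7]{RW}. If $h$ is proper, lsc and bounded below, the continuous functions
\begin{equation}\label{eq:baire}
h^{(k)}(x):=\inf_y\{h(y)+k\|x-y\|\}-1/k
\end{equation}
satisfy $h^{(k)}<h$ and increase pointwise to $h$. Consequently, if $\phi_k\ge h^{(k)}$ and $\limsup\phi_k(x)\le h(x)$ for all $x$, then $\phi_k\to h$ both pointwise and epigraphically.

\emph{Analytic} always means real analytic. We use Whitney's theorem \cite{W}: if $U\subset\R^n$ is open, $g\in C^r(U)$ with $r$ finite, and $\varepsilon:U\to\,]0,\infty[$ is continuous, then there is an analytic $\tilde g$ on $U$ such that all partial derivatives of $\tilde g-g$ of orders $0,\dots,r$ are pointwise smaller than $\varepsilon$ in absolute value.

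\subsection{Strong quasiconvexity}

Throughout, $\gamma>0$. A function $h$ is \emph{strongly quasiconvex with modulus $\gamma$} on a convex set $K$ if
\begin{equation}\label{eq:sqc}
h(z)\le\max\{h(x),h(y)\}-\frac\gamma2\|z-x\|\,\|z-y\|,\qquad\forall\,x,y\in K,\ z\in[x,y].
\end{equation}
For $z=(1-\lambda)x+\lambda y$, the product of the norms equals $\lambda(1-\lambda)\|x-y\|^2$. We denote by $\Q_\gamma$ the set of proper lsc functions that satisfy \eqref{eq:sqc} on $\R^n$, and by $\A_\gamma$ the set of its real-valued analytic members. The following facts will be used freely.
\begin{itemize}
\item[$(Q1)$] Maxima preserve \eqref{eq:sqc}, and a proper epi-limit of functions in $\Q_\gamma$ belongs to $\Q_\gamma$. If $h$ has modulus $\gamma$ and all difference quotients of $\theta:\R\to\R$ are at least $\nu>0$, then $\theta\circ h$ has modulus $\nu\gamma$.
\item[$(Q2)$] A real-valued $h\in\Q_\gamma$ is bounded above on each cube, by its largest value at a vertex.
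\item[$(Q3)$] Every $h\in\Q_\gamma$ has a unique minimizer (apply \cite[Corollary 3]{Lara} on a sublevel set). We call $h$ \emph{normalized} if $\min h=h(0)=0$.
\item[$(Q4)$] If $h\in\Q_\gamma$ is normalized, then $h(\lambda x)\le h(x)-\frac\gamma4(1-\lambda^2)\|x\|^2$ for $\lambda\in[0,1]$; see \cite{HL}. Indeed, one adds the inequalities $h(\lambda_ix)\le h(\lambda_{i+1}x)-\frac\gamma2\lambda_i(\lambda_{i+1}-\lambda_i)\|x\|^2$ over a partition of $[\lambda,1]$ and refines it. In particular $h\ge\frac\gamma4\|\cdot\|^2$, and the sublevel sets are compact.
\end{itemize}

\begin{definition}[\cite{KL}]
Let $\beta>0$. The $(\beta,\gamma)$-strong sublevel subdifferential of $h$ at $x\in\dom h$ is
\[
\partial_{\beta,\gamma}h(x):=\Big\{\xi\in\R^n:\ \langle\xi,y-x\rangle\le-\frac{\beta\gamma}2\|y-x\|^2,\ \forall\,y\in S_h(x)\Big\}.
\]
\end{definition}

This is the strong subdifferential $\partial^K_{\beta,\gamma}h(x)$ of \cite{KL,LR} with $K=S_h(x)$. Since $\partial_{\beta,\gamma}h=\beta\,\partial_{1,\gamma}h$, we take $\beta=1$ and write $\partial_\gamma h:=\partial_{1,\gamma}h$. We never assume that this set is nonempty.

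The next criterion is due to Vladimirov, Nesterov and Chekanov \cite{VNC}. We include a proof because we need the exact constant.

\begin{lemma}\label{lem:gradient}
Let $\phi$ be $C^1$ near a convex set $K$. Then $\phi$ is strongly quasiconvex with modulus $\gamma$ on $K$ if and only if, for all $y,z\in K$,
\[
\phi(y)\le\phi(z)\ \Longrightarrow\ \langle\nabla\phi(z),y-z\rangle\le-\frac\gamma2\|y-z\|^2 .
\]
\end{lemma}

\begin{proof}
Necessity follows by differentiating \eqref{eq:sqc} at an endpoint. For sufficiency we may take $K=[0,l]\subset\R$. The derivative $\phi'$ can vanish only at a strict global minimizer. Hence the sublevel sets are intervals $[a(t),b(t)]$, where $a$ and $b$ are continuous for $t\ge\min\phi$ and piecewise $C^1$ for $t>\min\phi$. The hypothesis shows that $-a'$ and $b'$ are at most $2/(\gamma(b-a))$.

Given $z\in\,]0,l[$, the function $(z-a(t))(b(t)-z)$ vanishes at $t=\phi(z)$, and afterwards its derivative is at most $2/\gamma$. It equals $z(l-z)$ at $t=\max\{\phi(0),\phi(l)\}$. This gives \eqref{eq:sqc}.
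\end{proof}

\begin{lemma}\label{lem:patch}
Let $h\in\Q_\gamma$ and $K=[h\le t]\neq\emptyset$. Let $g:K\to\R$ be lsc and strongly quasiconvex with modulus $\gamma$, with $g\le h$ on $K$. Then the function $\tilde h$ equal to $g$ on $K$ and to $h$ elsewhere belongs to $\Q_\gamma$.
\end{lemma}

\begin{proof}
The set $[\tilde h\le s]$ equals $[g\le s]$ for $s<t$ and $[h\le s]$ for $s\ge t$, so it is closed. Inequality \eqref{eq:sqc} is clear if $x,y\in K$. Otherwise $\max\{\tilde h(x),\tilde h(y)\}=\max\{h(x),h(y)\}$, while $\tilde h(z)\le h(z)$.
\end{proof}

\begin{example}\label{ex:moreau}(The Moreau envelope leaves the class).
On $\R^2$ let $h(x)=\frac12x_1^2+x_2^2$ for $x\ne0$, and $h(0)=-1$. Then $h\in\Q_1$ by Lemma \ref{lem:patch}. For every $\lambda>0$,
\[
\inf_y\Big\{h(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}=\min\Big\{\frac{x_1^2}{2+2\lambda}+\frac{x_2^2}{1+2\lambda},\ \frac{\|x\|^2}{2\lambda}-1\Big\}.
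\]
The sublevel set at height $3\lambda/2$ is the union of a solid ellipse and a disc whose boundaries cross transversally, so it is not convex.
\end{example}

\section{Properties of the Distance to the Sublevel Sets}\label{sec:3}

For $h\in\Q_\gamma$, $s\ge\min h$ and $\rho\ge0$, put
\[
d_s(x):=\dist(x,[h\le s]),\qquad m_\rho(x):=\min_{x+\rho\B}h .
\]
Thus $m_\rho(x)\le s$ if and only if $d_s(x)\le\rho$. The function $m_\rho$ is a level sum in the sense of \cite{SV}. It is lsc, because its sublevel sets $[h\le s]+\rho\B$ are compact.

\subsection{A curvature inequality}

\begin{lemma}\label{lem:key}
Let $h\in\Q_\gamma$, $z,p\in\R^n$, $s\in\R$ and $0<\rho\le r:=\|z-p\|$.
\begin{itemize}
\item[$(a)$] If $w,p\in[h\le s]$ and $\|w-z\|\le\rho$, then $m_\rho(z)\le s-\frac\gamma2(\rho-\|w-z\|)(r-\rho)$.
\item[$(b)$] Let $z=(1-\lambda)x+\lambda y$ with $\lambda\in[0,1]$. If $h(p)\le m_\rho(z)$, $s\ge\min h$ and $(1-\lambda)d_s(x)^2+\lambda d_s(y)^2\le\rho^2$, then
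\[
s\ge m_\rho(z)+\frac\gamma2\,\frac{r-\rho}{r+\rho}\,\lambda(1-\lambda)\|x-y\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Put $\sigma:=\rho-\|w-z\|$. Then $\|w-p\|\ge\sigma+(r-\rho)$. The point of $[w,p]$ at distance $\sigma$ from $w$ lies in $z+\rho\B$, and its distance from $p$ is at least $r-\rho$. Apply \eqref{eq:sqc} to it.

$(b)$ Let $x',y'$ be the projections of $x,y$ onto $[h\le s]$. Set $w:=(1-\lambda)x'+\lambda y'$ and
\[
\tau:=\lambda(1-\lambda),\qquad a:=\|x'-y'\|,\qquad b:=\|(x-x')-(y-y')\| .
\]
Then $a+b\ge\|x-y\|$, and
\[
\|z-w\|^2=(1-\lambda)\|x-x'\|^2+\lambda\|y-y'\|^2-\tau b^2\le\rho^2-\tau b^2 .
\]
Hence $\rho-\|z-w\|\ge\tau b^2/(2\rho)$, and $h(p)\le m_\rho(z)\le h(w)\le s-\frac\gamma2\tau a^2$. Part $(a)$ at this last level gives
\[
m_\rho(z)\le s-\frac\gamma2\tau\Big(a^2+\frac{r-\rho}{2\rho}\,b^2\Big).
\]
To finish, use $a^2+\nu b^2\ge\frac\nu{1+\nu}(a+b)^2$ with $\nu=(r-\rho)/(2\rho)$.
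\end{proof}

\begin{proposition}\label{prop:curvature}
Let $h\in\Q_\gamma$ be real-valued and $s_0\ge\min h$. Let $\psi:[s_0,\infty[\,\to\R$ be convex, nondecreasing and $C^1$, with $\psi(s_0)=0$. Then
\begin{equation}\label{eq:F}
F(x):=\int_{s_0}^\infty\psi'(s)\,d_s(x)^2\,ds=\int_0^{d_{s_0}(x)}\psi(m_\rho(x))\,2\rho\,d\rho
\end{equation}
is $C^1$ on $\R^n$. For all $y,z\in\R^n$ and $p\in[h\le s_0]$, with $r:=\|z-p\|$,
\begin{equation}\label{eq:curvature}
D_F(y,z)\ge\frac\gamma2\|y-z\|^2\int_0^{d_{s_0}(z)}\psi'(m_\rho(z))\,\frac{r-\rho}{r+\rho}\,2\rho\,d\rho .
\end{equation}
\end{proposition}

\begin{proof}
Both integrals in \eqref{eq:F} equal the mass that $\psi'(s)\,ds\otimes2\rho\,d\rho$ gives to
\[
\{(s,\rho): s>s_0,\ 0<\rho<d_s(x)\}=\{(s,\rho):\rho>0,\ s_0<s<m_\rho(x)\}.
\]
Let $P_s$ be the projection onto $[h\le s]$. The function $d_s^2$ has the $2$-Lipschitz gradient $2(x-P_sx)$. By $(Q2)$, only a bounded range of $s$ contributes when $x$ stays bounded. So $F$ is $C^1$ and may be differentiated under the integral sign.

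Fix $\lambda\in\,]0,1[$ and put $x:=z-\frac\lambda{1-\lambda}(y-z)$, so that $z=(1-\lambda)x+\lambda y$. For $0<\rho<d_{s_0}(z)$ we have $\rho<r$ and $m_\rho(z)>s_0\ge h(p)$. Set
\[
\Delta_\rho:=\frac\gamma2\,\frac{r-\rho}{r+\rho}\,\frac\lambda{1-\lambda}\|y-z\|^2 .
\]
By Lemma \ref{lem:key}$(b)$, we have $(1-\lambda)d_s(x)^2+\lambda d_s(y)^2>\rho^2$ whenever $s_0<s<m_\rho(z)+\Delta_\rho$. Tonelli's theorem and the convexity of $\psi$ therefore give
\begin{align*}
(1-\lambda)F(x)+\lambda F(y)&\ge\int_0^{d_{s_0}(z)}\psi(m_\rho(z)+\Delta_\rho)\,2\rho\,d\rho\\
&\ge F(z)+\int_0^{d_{s_0}(z)}\psi'(m_\rho(z))\,\Delta_\rho\,2\rho\,d\rho .
\end{align*}
Subtract $F(z)$, divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\subsection{An explicit envelope}

An exponential weight already yields a substitute for the Moreau envelope.

\begin{theorem}\label{theo:envelope}
Let $h\in\Q_\gamma$ be real-valued and normalized. For $k>0$ define
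\[
E_kh(x):=\frac1k\log\Big(1+\frac{k\gamma}4\|x\|^2+\frac{k^2\gamma}4\int_0^\infty e^{ks}d_s(x)^2\,ds\Big).
\]
\begin{itemize}
\item[$(a)$] $E_kh$ is $C^1$, normalized and strongly quasiconvex with modulus $\gamma/5$.
\item[$(b)$] $m_{2/\sqrt{k\gamma}}\le E_kh\le h$. Hence $E_kh\to h$ pointwise and epigraphically as $k\to\infty$.
\item[$(c)$] If $h$ is $L$-Lipschitz on a sublevel set $C$ and $2kL^2\ge\gamma$, then $h-E_kh\le k^{-1}\log(4kL^2/\gamma)$ on $C$, and $\nabla E_kh$ is $6kL^2$-Lipschitz on $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:curvature} with $s_0=0$, $p=0$ and $\psi(s)=e^{ks}-1$. Put $a:=k\gamma/4$ and $r:=\|z\|$. Then $E_kh=k^{-1}\log G$, where
\begin{equation}\label{eq:G}
G(z):=1+a\big(r^2+F(z)\big)=1+a\int_0^re^{km_\rho(z)}\,2\rho\,d\rho .
\end{equation}

$(a)$ Both $e^{km_\rho(z)}$ and $(r-\rho)/(r+\rho)$ are nonincreasing in $\rho$, and $\int_0^1\frac{1-u}{1+u}\,2u\,du=3-4\log2>\frac15$. So \eqref{eq:curvature} and Chebyshev's integral inequality give
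\[
D_G(y,z)\ge\frac{k\gamma}2\Big(\frac12+\frac{G(z)-1}5\Big)\|y-z\|^2\ge\frac{k\gamma}{10}\,G(z)\|y-z\|^2 .
\]
If $G(y)\le G(z)$, this yields $\langle\nabla E_kh(z),y-z\rangle\le-\frac\gamma{10}\|y-z\|^2$. Apply Lemma \ref{lem:gradient}.

$(b)$ Let $\rho:=a^{-1/2}$. If $\rho\ge r$, then $m_\rho(z)=0\le E_kh(z)$. Otherwise \eqref{eq:G} gives $G(z)\ge e^{km_\rho(z)}$. For the upper bound, $(Q4)$ gives $km_{r-u}(z)\le kh(z)-ar^2+au^2$ for $u\in[0,r]$, and also $kh(z)\ge ar^2$. Since $(e^{au^2})''\ge2ae^{au^2}$, Taylor's formula shows that
\begin{align*}
G(z)&\le1+e^{kh(z)-ar^2}\int_0^r2ae^{au^2}(r-u)\,du\\
&\le1+e^{kh(z)-ar^2}(e^{ar^2}-1)\le e^{kh(z)} .
\end{align*}
The convergence follows from the lower semicontinuity of $h$.

$(c)$ Let $z\in C$, $v:=kh(z)$ and $\nu:=\gamma/(2kL^2)\le1$. For $0\le s\le h(z)$ we have $d_s(z)\ge(h(z)-s)/L$. Integrating, and using $e^v\ge2v$, we get
\begin{equation}\label{eq:lowerG}
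G(z)\ge1+\nu(e^v-1-v)\ge\nu e^v/2 .
\end{equation}
This is the first estimate. Next,
\[
\nabla G(z)=2a\Big(z+\int_0^{h(z)}ke^{ks}(z-P_sz)\,ds\Big).
\]
The Cauchy-Schwarz inequality gives $\|\nabla G(z)\|^2\le4ae^vG(z)$. The nonexpansiveness of $\mathrm{Id}-P_s$ gives $\|\nabla G(y)-\nabla G(z)\|\le2ae^{k\max\{h(y),h(z)\}}\|y-z\|$. As $h$ is continuous relative to $C$, these bounds and \eqref{eq:lowerG} imply
\[
\limsup_{C\ni y\to z}\frac{\|\nabla E_kh(y)-\nabla E_kh(z)\|}{\|y-z\|}\le\frac{6ae^v}{kG(z)}\le6kL^2 .
\]
Since $C$ is convex, the second estimate follows.
\end{proof}

In the setting of $(c)$, a small error $\varepsilon$ thus costs a gradient Lipschitz constant of order $L^2\varepsilon^{-1}\log(L^2/(\gamma\varepsilon))$, in every dimension. Up to the logarithm, this is what the Moreau envelope achieves for convex functions.

\section{Approximation with the Same Modulus}\label{sec:4}

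To avoid losing modulus, we let the rate of the exponential depend on the level. We first isolate a condition that survives small perturbations.

\begin{definition}\label{def:admissible}
Let $G:\R^n\to\R$ be coercive and $C^1$. Let $\Psi$ be $C^1$, with $\Psi'>0$, on an open interval containing $G(\R^n)$. The pair $(G,\Psi)$ is \emph{admissible} if there is a continuous $c:\R^n\to\R$ such that
\begin{equation}\label{eq:admissible}
D_G(y,z)\ge\frac{c(z)}2\|y-z\|^2\quad\text{and}\quad c(z)\Psi'(G(z))>\gamma,\qquad\forall\,y,z\in\R^n .
\end{equation}
\end{definition}

In this case $G$ is strictly convex, and $\Psi\circ G\in\Q_\gamma$ by Lemma \ref{lem:gradient}. The next proof uses the patching of mollifications familiar from \cite{GW}.

\begin{lemma}\label{lem:analytic}
Let $(G,\Psi)$ be admissible, and let $O\subset\R^{n+1}$ be an open set containing the graph of $\Psi\circ G$. Then there is an admissible pair of analytic functions whose composition has its graph in $O$.
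\end{lemma}

\begin{proof}
Preimages of compact sets under $G$ are compact. Hence the graph condition and the strict inequalities in Definition \ref{def:admissible} persist when $\Psi$ and $\Psi'$ are changed by less than a suitable positive continuous function. By Whitney's theorem, we may assume that $\Psi$ is analytic.

Choose in turn positive continuous functions $\tilde c$, $\sigma$ and $\varepsilon$ on $\R^n$ such that:
\begin{itemize}
\item $\gamma/(\Psi'\circ G)<\tilde c<c$;
\item $c(w)+\tilde c(w)\ge2\tilde c(z)$ whenever $\|w-z\|\le\sigma(z)$;
\item $\varepsilon(\sigma^{-1}+\sigma^{-2})\le(c-\tilde c)/2$, and every $v\in[G(z),G(z)+\varepsilon(z)]$ satisfies $(z,\Psi(v))\in O$ and $\tilde c(z)\Psi'(v)>\gamma$.
\end{itemize}
It suffices to find an analytic $\tilde G$ with
\begin{equation}\label{eq:fine}
G<\tilde G<G+\varepsilon,\qquad\|\nabla\tilde G-\nabla G\|<\varepsilon,\qquad\nabla^2\tilde G\succ\tfrac12(c+\tilde c)\,\mathrm{Id}.
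\end{equation}
Indeed, we then have $D_{\tilde G}(y,z)\ge\frac12\tilde c(z)\|y-z\|^2$ for all $y,z$. For $\|y-z\|\le\sigma(z)$ this follows from Taylor's formula. Otherwise it follows from $D_{\tilde G}(y,z)\ge D_G(y,z)-\varepsilon(z)(1+\|y-z\|)$.

Let $\{\chi_i\}_{i\ge1}$ be a locally finite smooth partition of unity with compact supports. Let $G_i:=G*\zeta_i$, where each $\zeta_i$ is an even nonnegative mollifier. Strict convexity gives $G_i>G$. Convolving the first inequality in \eqref{eq:admissible} gives $\nabla^2G_i\succeq(c*\zeta_i)\mathrm{Id}$. The smooth function $\bar G:=\sum_i\chi_iG_i$ therefore exceeds $G$. With $H_i:=G_i-G$, it satisfies $\bar G-G=\sum_i\chi_iH_i$ and
\[
\nabla^2\bar G=\sum_i\chi_i\nabla^2G_i+\sum_i\big(\nabla\chi_i\nabla H_i^{\top}+\nabla H_i\nabla\chi_i^{\top}+H_i\nabla^2\chi_i\big).
\]
As the support of $\zeta_i$ shrinks, $H_i$, $\nabla H_i$ and $c*\zeta_i-c$ tend to zero uniformly on the support of $\chi_i$. So we can make the $i$th error terms smaller than $2^{-i}$ times the errors allowed in \eqref{eq:fine}, and then $\bar G$ satisfies \eqref{eq:fine}. These inequalities are strict, so Whitney's theorem provides $\tilde G$.
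\end{proof}

We can now state the main approximation result.

\begin{theorem}\label{theo:sandwich}
Let $h\in\Q_\gamma$ be real-valued or bounded above on its domain, and let $\ell:\R^n\to\R$ be continuous with $\ell<h$. Then there is $\phi\in\A_\gamma$ such that
\[
\ell(x)<\phi(x)<h(x),\qquad\forall\,x\in\R^n .
\]
Moreover, one can take $\phi=\Psi\circ G$ for an admissible pair of analytic functions.
\end{theorem}

\begin{proof}
\textbf{Step 1: constants attached to the minimizer.} We may assume that $h$ is normalized. Fix $\alpha>0$ with $\ell(0)<-3\alpha$. If $h$ is bounded above on its domain, that domain is compact, and we also require $\ell<h-3\alpha$ on it. Take $a>0$ such that
\[
4\gamma a^2\le\alpha\qquad\text{and}\qquad\ell<-3\alpha\ \text{ on }2a\B .
\]
If $\dom h\ne\{0\}$, decrease $a$ so that $h$ has a finite minimum $s_1=h(x_1)$ on the sphere of radius $a$. Put $s_0:=h(x_1/2)<s_1$ and $r_0:=a/4$. Convexity of the sublevel sets, and a choice of $p\in\{0,x_1/2\}$, give
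\begin{equation}\label{eq:bottom}
[h\le s]\subset a\B\ \ \forall\,s<s_1,\qquad\text{and}\qquad\forall\,z\ \ \exists\,p\in[h\le s_0]:\ \|z-p\|\ge r_0 .
\end{equation}
If $\dom h=\{0\}$, put $s_0:=0$ and $r_0:=a/4$.

\textbf{Step 2: reduction to real-valued functions.} Suppose that $h\le T$ on $C:=\dom h$. For $0<\epsilon<r_0$ put $C_\epsilon:=C+\epsilon\B$ and $\nu:=(r_0+\epsilon)/(r_0-\epsilon)$. Take $\epsilon$ so small that
\[
\ell<m_\epsilon-\alpha\ \text{ on }C_\epsilon,\qquad(\nu-1)T\le\alpha,\qquad\gamma\epsilon\diam C_\epsilon\le2\alpha .
\]
Let $V:=[m_\epsilon\le s_0]\subset2a\B$, and define
\[
g:=\frac\gamma2\|\cdot\|^2-3\alpha\ \text{ on }V,\qquad g:=\nu m_\epsilon-\alpha\ \text{ on }C_\epsilon\setminus V .
\]
Then $g\le-2\alpha$ on $V$ and $g\ge-\alpha$ elsewhere, so $g$ is lsc. Also $\ell<g\le m_\epsilon\le\min\{h,T\}$ on $C_\epsilon$.

We check \eqref{eq:sqc} for $g$ at $z=(1-\lambda)x+\lambda y$, writing $\tau:=\lambda(1-\lambda)$. It is clear if $x,y\in V$, which covers the case $C=\{0\}$. Otherwise $\max\{g(x),g(y)\}=\nu s-\alpha$, where $s:=\max\{m_\epsilon(x),m_\epsilon(y)\}$. If $z\notin V$, then \eqref{eq:sqc} follows from \eqref{eq:bottom} and Lemma \ref{lem:key}$(b)$ with $\rho=\epsilon$. If $z\in V$, pick $x',y'\in[h\le s]$ within distance $\epsilon$ of $x,y$. Since $h\ge0$,
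\[
s\ge\frac\gamma2\tau\|x'-y'\|^2\ge\frac\gamma2\tau\big(\|x-y\|^2-4\epsilon\|x-y\|\big)\ge\frac\gamma2\tau\|x-y\|^2-\alpha ,
\]
and \eqref{eq:sqc} follows from $g(z)\le-2\alpha$.

Now put $q:=\dist(\cdot,C)^2+\sigma\|\cdot\|^2$ and $K:=[q\le\epsilon^2]$. For small $\sigma>0$ we have $C\subset K\subset C_\epsilon$. Since $q$ is strongly convex, there is a continuous, strictly increasing $\theta$ with $\theta\circ q\in\Q_\gamma$ and $\theta\circ q>\max\{\ell,T\}$. By Lemma \ref{lem:patch}, the function $\tilde h$ equal to $g$ on $K$ and to $\theta\circ q$ elsewhere is a real-valued member of $\Q_\gamma$. It satisfies $\ell<\tilde h\le h$, so it suffices to treat $\tilde h$. From now on $h$ is real-valued and normalized, and the constants of Step 1 refer to it.

\textbf{Step 3: construction.} All functions of $t$ below are defined on $[-3\alpha,\infty[$, and $\bar t:=\max\{t,s_0\}$. Choose a continuous $\eta$ with values in $]0,1/16]$, so small that $\varepsilon(t):=8\int_t^\infty\eta$ satisfies $\varepsilon\le\min\{1,\alpha\}$ and
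\begin{equation}\label{eq:tolerance}
t\ge s_0,\quad m_{\varepsilon(t)}(x)\le t+\varepsilon(t)\quad\Longrightarrow\quad\ell(x)<t-\varepsilon(t).
\end{equation}
This is possible by compactness. Indeed, for each integer $N\ge1$ there is $\varepsilon_N>0$ such that $\ell(x)<h(y)-2\varepsilon_N$ whenever $h(y)\le N+1$ and $\|x-y\|\le\varepsilon_N$, and it is enough that $\varepsilon\le\varepsilon_N$ on $[N-1,N]$. Put
\[
\delta:=\min\Big\{\varepsilon,\ \frac{s_1-s_0}2,\ \frac{\eta r_0}2,\ \frac{\gamma\eta r_0^2}8\Big\},\qquad R(t):=1+2\sqrt{(\bar t+1)/\gamma}.
\]
Take a nondecreasing $C^1$ function $M\ge(1+2R^2)/\eta$. Then take a positive, continuous, nondecreasing function $\kappa$, equal to a constant $\kappa_0$ on $[-3\alpha,s_0]$, and so large that
\begin{equation}\label{eq:kappa}
M'\le\eta\kappa M,\qquad\delta^2(e^{\kappa\delta}-1)>M,\qquad M(-2\alpha)\,e^{-\kappa_0\alpha}\max\{1,\kappa_0\gamma\}\le1 .
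\end{equation}
Set $\omega(t):=\int_{s_0}^t\kappa$ and $W:=Me^\omega$. Then $W\to\infty$ and $0<W'\le(1+\eta)\kappa W$.

Let $F$ be given by \eqref{eq:F} with $\psi:=e^\omega-1$ on $[s_0,\infty[$. Let $\Theta(v):=e^{\kappa_0\gamma v}$ for $v\le4a^2$, continued by its tangent line for $v\ge4a^2$, and let $Q(x):=W(-2\alpha)\Theta(\|x\|^2)$. The function $Q$ is convex, coercive and $C^1$. For $v\ge0$ we have $1\le\Theta(v)\le e^{\kappa_0\alpha}(1+\kappa_0\gamma v)$, so the last condition in \eqref{eq:kappa} gives
\begin{equation}\label{eq:Q}
W(-2\alpha)\le Q(x)\le e^{\omega(0)}(1+\|x\|^2).
\end{equation}
Finally, define
\[
G:=F+Q,\qquad u:=W^{-1}\circ G\ge-2\alpha,\qquad\Psi:=(\mathrm{Id}-\varepsilon)\circ W^{-1}.
\]
Thus $\Psi\circ G=u-\varepsilon\circ u$. By Lemma \ref{lem:analytic}, applied to the open set $O=\{(x,t):\ell(x)<t<h(x)\}$, it remains to prove that $\ell<\Psi\circ G<h$ and that $(G,\Psi)$ is admissible.

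\textbf{Step 4: the two bounds.} By \eqref{eq:F}, \eqref{eq:Q} and $(Q4)$,
\[
G(x)\le e^{\omega(h(x))}(1+2\|x\|^2)\le W(h(x)).
\]
Hence $u\le h$ and $\Psi\circ G<h$.

Fix $z\in\R^n$ and put $t:=u(z)$. In the rest of the proof $\eta,\delta,\kappa,M,W,W'$ are evaluated at $t$ unless another argument is shown. We claim that
\begin{equation}\label{eq:local}
m_\delta(z)\le\bar t+\delta .
\end{equation}
Otherwise, \eqref{eq:F} and \eqref{eq:kappa} would give
\[
F(z)\ge\delta^2\psi(\bar t+\delta)\ge\delta^2e^{\omega(\bar t)}(e^{\kappa\delta}-1)>Me^{\omega(t)}=G(z),
\]
which is absurd. By \eqref{eq:local} and $(Q4)$, we have $\|z\|\le R(t)$.

If $t\ge s_0$, then \eqref{eq:local} and \eqref{eq:tolerance} give $\ell(z)<t-\varepsilon(t)$. If $t<s_0$, then \eqref{eq:local} and \eqref{eq:bottom} give $\|z\|\le2a$, so $\ell(z)<-3\alpha\le t-\varepsilon(t)$. In both cases $\ell(z)<\Psi(G(z))$.

\textbf{Step 5: the modulus.} Choose $p$ as in \eqref{eq:bottom}, and put $r:=\|z-p\|\ge r_0$. By \eqref{eq:local} and Lemma \ref{lem:key}$(a)$,
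\[
m_{\eta r_0}(z)\le\bar t+\delta-\frac\gamma2\cdot\frac{\eta r_0}2\cdot\frac{r_0}2\le\bar t .
\]
So $d_{\bar t}(z)\le\eta r_0$. For $\rho<d_{\bar t}(z)$ we therefore have $(r-\rho)/(r+\rho)\ge1-2\eta$. We also have $m_\rho(z)>\bar t$, and hence $\psi'(m_\rho(z))\ge\kappa\,\psi(m_\rho(z))$. Inequality \eqref{eq:curvature} now gives, for all $y$,
\[
D_F(y,z)\ge\frac\gamma2(1-2\eta)\kappa F_1\|y-z\|^2,\qquad F_1:=\int_0^{d_{\bar t}(z)}\psi(m_\rho(z))\,2\rho\,d\rho .
\]

If $t\ge s_0$, then $m_\rho(z)\le t$ in the remaining part of the integral \eqref{eq:F}. With \eqref{eq:Q}, this yields
\[
G(z)-F_1\le e^{\omega(t)}(1+2\|z\|^2)\le\eta W .
\]
Thus $F_1\ge(1-\eta)W$, while $D_Q\ge0$.

If $t<s_0$, then $F_1=F(z)$ and $\|z\|\le2a$. The convexity of $\Theta$ gives
\[
D_Q(y,z)\ge W(-2\alpha)\Theta'(\|z\|^2)\|y-z\|^2=\gamma\kappa\,Q(z)\|y-z\|^2 .
\]

In both cases,
\[
D_G(y,z)\ge\frac\gamma2(1-2\eta)(1-\eta)\kappa W\|y-z\|^2\ge\frac\gamma2(1-4\eta)W'\|y-z\|^2 .
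\]
The function $c(z):=\gamma(1-4\eta(u(z)))W'(u(z))$ is continuous. Since $0<\eta\le1/16$,
\[
c(z)\Psi'(G(z))=\gamma(1-4\eta)(1+8\eta)>\gamma .
\]
Hence $(G,\Psi)$ is admissible, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor:uniform}
\begin{itemize}
\item[$(a)$] If $h\in\Q_\gamma$ is real-valued and continuous, and $\varepsilon:\R^n\to\,]0,\infty[$ is continuous, then some $\phi\in\A_\gamma$ satisfies $h-\varepsilon<\phi<h$ on $\R^n$.
\item[$(b)$] A continuous real function that is strongly quasiconvex with modulus $\gamma$ on a compact convex set $K$ is a uniform limit on $K$ of polynomials with the same property.
\end{itemize}
\end{corollary}

\begin{proof}
For $(a)$, take $\ell=h-\varepsilon$. For $(b)$, extend the function $h$ by $+\infty$, fix a constant $\varepsilon>0$, and let $\ell$ be a continuous extension of $h|_K-\varepsilon$. Take $(G,\Psi)$ from Theorem \ref{theo:sandwich}. Approximate $G$ by a polynomial in the $C^2$ norm near $K$, and $\Psi$ by a polynomial in the $C^1$ norm near $G(K)$. For close enough approximations, \eqref{eq:admissible} persists for $y,z\in K$ with a slightly smaller $c$. Apply Lemma \ref{lem:gradient}.
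\end{proof}

\begin{example}\label{ex:ray}(The hypothesis on $h$ cannot be dropped).
Let $h(x)=\gamma x^2/4$ for $x\ge0$, and $h(x)=+\infty$ for $x<0$. Then $h\in\Q_\gamma$ by Lemma \ref{lem:gradient}. Let $\phi\in\Q_\gamma$ be real-valued. For all large integers $j$ we have $\phi(j+1)\ge\phi(-1)$, so \eqref{eq:sqc} on $[-1,j+1]$ gives
\[
\phi(j+1)-\phi(j)\ge\frac\gamma2(j+1)=h(j+1)-h(j)+\frac\gamma4 .
\]
Hence $\phi(j)-h(j)\to\infty$, and $\phi$ is not a minorant of $h$.
\end{example}

\begin{example}(There is no strongly convex analogue).
We adapt the obstruction to fine convex approximation in \cite{Az}. On $\R^2$ let $h(x)=\frac\gamma2\|x\|^2+|x_1|$ and $\ell(x)=h(x)-e^{-\|x\|}$. Suppose that $\ell\le\phi\le h$ and that $\phi-\frac\gamma2\|\cdot\|^2$ is convex. This difference is bounded on every vertical line, hence constant on it, hence equal to $|x_1|$. So $\phi=h$ is not differentiable.
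\end{example}

\section{Strong Subgradients as Limits of Gradients}\label{sec:5}

We begin with the easier inclusion.

\begin{proposition}\label{prop:closed}
Let $h_k\in\Q_\gamma$ epi-converge to $h\in\Q_\gamma$. If $x^k\to x\in\dom h$, $\xi^k\in\partial_\gamma h_k(x^k)$ and $\xi^k\to\xi$, then $\xi\in\partial_\gamma h(x)$.
\end{proposition}

\begin{proof}
Let $y\in S_h(x)\setminus\{x\}$ and $w\in\,]x,y[$, so that $h(w)<h(x)$. Take $w^k\to w$ with $\limsup h_k(w^k)\le h(w)$. For large $k$ we have $h_k(w^k)<h_k(x^k)$, and so $\langle\xi^k,w^k-x^k\rangle\le-\frac\gamma2\|w^k-x^k\|^2$. Let $k\to\infty$ and then $w\to y$.
\end{proof}

The converse needs more than Theorem \ref{theo:sandwich}, because a strong subgradient need not describe the local behavior of $h$. For instance, $h=\frac\gamma2\|\cdot\|^2$ has $\partial_\gamma h(x)=\{tx:t\ge\gamma\}$ at $x\neq0$. We show that a uniformly small change of $h$ turns a strong subgradient, slightly rescaled, into a local one. Say that $\zeta$ \emph{supports $h$ at $x$} if $x$ is a strict local minimizer of $h-\langle\zeta,\cdot\rangle$.

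\begin{lemma}\label{lem:modify}
Let $h\in\Q_\gamma$, $\xi\in\partial_\gamma h(\bar x)$ and $\epsilon>0$, and let $E\subset\dom h$ be finite. There is $\tilde h\in\Q_\gamma$ such that:
\begin{itemize}
\item[$(a)$] $h-\epsilon\le\tilde h\le h$, and $\tilde h=h$ outside $S_h(\bar x)$;
\item[$(b)$] $(1+\epsilon)\xi$ supports $\tilde h$ at $\bar x$;
\item[$(c)$] for every $x\in E$, we have $S_{\tilde h}(x)\subset S_h(x)$, and each vector that supports $h$ at $x$ also supports $\tilde h$ at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t:=h(\bar x)$, $K:=S_h(\bar x)$ and
\[
q(y):=(1+\epsilon)\langle\xi,y-\bar x\rangle+\frac\gamma2\|y-\bar x\|^2 .
\]
Then $q(y)\le-\frac{\epsilon\gamma}2\|y-\bar x\|^2$ on $K$. For $N\ge1$, the function $q_N:=\min\{q,1+Nq\}$ belongs to $\Q_\gamma$ by $(Q1)$. It equals $q$ near $\bar x$ and is nonpositive on $K$.

Take a neighborhood $U$ of $\bar x$ on which $h>t-\epsilon$ and which contains no point of $E\setminus\{\bar x\}$. Fix $N$ so large that $t+q_N\le\min h$ on $K\setminus U$. Then $g:=\max\{h,t+q_N\}-\epsilon$ satisfies $g\le h$ on $K$, and $g=h-\epsilon$ on $K\cap(E\cup\{\bar x\})$. Let $\tilde h$ be given by Lemma \ref{lem:patch}. Property $(a)$ is clear.

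Near $\bar x$ we have $\tilde h\ge t-\epsilon+q$: on $K$ by definition, and outside $K$ because $h>t$ there. Equality holds at $\bar x$, which gives $(b)$.

If $x\in E\cap K$, then $\tilde h-\tilde h(x)\ge h-h(x)$ everywhere. If $x\in E\setminus K$, then $\tilde h=h$ near $x$ and $S_{\tilde h}(x)=S_h(x)$. This gives $(c)$.
\end{proof}

\begin{theorem}\label{theo:gradients}
For every $h\in\Q_\gamma$ there is a sequence $\phi_k\in\A_\gamma$ that converges to $h$ pointwise and epigraphically and satisfies, for every $x\in\dom h$,
\begin{equation}\label{eq:limits}
\partial_\gamma h(x)=\big\{\xi:\ \exists\,x^k\to x\text{ with }\phi_k(x^k)\to h(x),\ \nabla\phi_k(x^k)\to\xi\big\}.
\end{equation}
If $h$ is real-valued or bounded above on its domain, one can also require $\phi_k<\phi_{k+1}<h$ for all $k$.
\end{theorem}

\begin{proof}
For any epi-convergent sequence, the inclusion $\supset$ follows from Lemma \ref{lem:gradient} and Proposition \ref{prop:closed}. The set
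\[
Z:=\{(x,h(x),\xi): x\in\dom h,\ \xi\in\partial_\gamma h(x)\}
\]
is nonempty, since $0\in\partial_\gamma h(x)$ at the minimizer. Let $(z_i,h(z_i),\xi_i)$, $i\ge1$, be a dense sequence in $Z$.

If $h$ is real-valued or bounded above on its domain, put $h_k:=h$. Otherwise, let $h_k$ equal $h$ on $[h\le T_k]$ and $+\infty$ elsewhere, where $T_k:=\max\{k,h(z_1),\dots,h(z_k)\}$. In either case Theorem \ref{theo:sandwich} applies to $h_k$, and $\xi_i\in\partial_\gamma h_k(z_i)$ for $i\le k$.

\emph{Claim.} For every continuous $\ell<h_k$ there are $\phi\in\A_\gamma$ with $\ell<\phi<h_k$, and points $y_1,\dots,y_k$, such that $(y_i,\phi(y_i),\nabla\phi(y_i))$ is within distance $1/k$ of $(z_i,h(z_i),\xi_i)$ for each $i\le k$.

To prove it, apply Lemma \ref{lem:modify} successively to the pairs $(z_i,\xi_i)$, $i\le k$, starting from $h_k$ and with $E=\{z_1,\dots,z_k\}$. By part $(c)$, each $\xi_i$ remains a strong subgradient at $z_i$, and the supporting vectors already obtained are kept. The result is $\tilde h\in\Q_\gamma$ with $h_k-k\epsilon\le\tilde h\le h_k$, such that $\zeta_i:=(1+\epsilon)\xi_i$ supports $\tilde h$ at $z_i$ for all $i\le k$. Moreover, $\tilde h=h_k$ outside the compact set $\bigcup_{i\le k}S_h(z_i)$, so $\ell<\tilde h$ when $\epsilon$ is small.

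With the notation \eqref{eq:baire}, Theorem \ref{theo:sandwich} gives $\varphi_j\in\A_\gamma$ with $\max\{\ell,\tilde h^{(j)}\}<\varphi_j<\tilde h$. These functions epi-converge to $\tilde h$. Fix $i$, and a closed ball around $z_i$ on which $z_i$ is the only minimizer of $\tilde h-\langle\zeta_i,\cdot\rangle$. Let $w^j$ minimize $\varphi_j-\langle\zeta_i,\cdot\rangle$ on that ball. Then
\[
\varphi_j(w^j)-\langle\zeta_i,w^j\rangle\le\tilde h(z_i)-\langle\zeta_i,z_i\rangle .
\]
Epi-convergence forces $w^j\to z_i$ and $\varphi_j(w^j)\to\tilde h(z_i)$. For large $j$ the point $w^j$ is interior to the ball, so $\nabla\varphi_j(w^j)=\zeta_i$. Taking $\epsilon$ small and then $j$ large proves the claim.

Let $\phi_k$ be given by the claim with $\ell=h^{(k)}$. In the case $h_k\equiv h$, use $\ell=\max\{h^{(k)},\phi_{k-1}\}$ for $k\ge2$ instead. Since $h^{(k)}<\phi_k<h_k$, the sequence converges to $h$ pointwise and epigraphically. By density, the distance from any point of $Z$ to $\{(y,\phi_k(y),\nabla\phi_k(y)):y\in\R^n\}$ tends to zero. This gives the inclusion $\subset$ in \eqref{eq:limits}.
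\end{proof}

Together with $(Q1)$, the theorem shows that $\Q_\gamma$ is exactly the set of proper epi-limits of sequences in $\A_\gamma$. For real-valued $h$, together with Proposition \ref{prop:closed}, it shows that $\nabla\phi_k$ converges graphically to $\partial_\gamma h$. Unlike in Attouch's theorem, this does not hold for every approximating sequence, as the constant sequence $\frac\gamma2\|\cdot\|^2$ shows.

\begin{corollary}\label{cor:jets}
\begin{itemize}
\item[$(a)$] Let $h\in\Q_\gamma$ and $x\in\dom h$. Then $\xi\in\partial_\gamma h(x)$ if and only if $h$ is the epi-limit of functions $\phi_k\in\A_\gamma$ with $\phi_k(x)=h(x)$ and $\nabla\phi_k(x)=\xi$ for all $k$.
\item[$(b)$] Consider the rules that assign a subset of $\R^n$ to each $h\in\Q_\gamma$ and $x\in\dom h$, contain the gradient when $h\in\A_\gamma$, and have the property in Proposition \ref{prop:closed}. Among them, $\partial_\gamma$ is the smallest.
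\end{itemize}
\end{corollary}

\begin{proof}
Part $(b)$ and the sufficiency in $(a)$ follow from Lemma \ref{lem:gradient}, Proposition \ref{prop:closed} and Theorem \ref{theo:gradients}. For the necessity, take $\phi_k$ and $x^k$ as in \eqref{eq:limits}.

If $\xi\ne0$, then for large $k$ there are scalars $a_k\to1$ and orthogonal matrices $U_k\to\mathrm{Id}$ with $\nabla\phi_k(x^k)=a_kU_k\xi$. If $\xi=0$, take $a_k=1$ and $U_k=\mathrm{Id}$, and replace $x^k$ by the minimizer of $\phi_k$. By Lemma \ref{lem:gradient}, this moves $x^k$ by at most $2\|\nabla\phi_k(x^k)\|/\gamma\to0$. It does not increase $\phi_k(x^k)$, so we still have $\phi_k(x^k)\to h(x)$ by epi-convergence. In both cases the functions
\[
y\mapsto h(x)+a_k^{-2}\big[\phi_k\big(x^k+a_kU_k(y-x)\big)-\phi_k(x^k)\big]
\]
belong to $\A_\gamma$, epi-converge to $h$, and have the required value and gradient at $x$.
\end{proof}

\section{Optimality Conditions}\label{sec:6}

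Let $I$ be a finite set of positive integers, and consider
\begin{equation}\label{problem}\tag{P}
\text{minimize }g_0(x)\quad\text{subject to }g_j(x)\le0,\ j\in I .
\end{equation}
We assume that each $g_j\in\Q_{\gamma_j}$ is real-valued, with $\gamma_j>0$, and that the feasible set is nonempty. Continuity is not assumed. By $(Q3)$, problem \eqref{problem} has a unique solution.

\begin{definition}
A feasible point $\bar x$ is a \emph{strong KKT point} with multiplier $\mu\in\R^I_+$ if $\mu_jg_j(\bar x)=0$ for all $j\in I$, and
\[
0\in\partial_{\gamma_0}g_0(\bar x)+\sum_{j:\,\mu_j>0}\mu_j\,\partial_{\gamma_j}g_j(\bar x).
\]
\end{definition}

This is a variant of the generalized KKT condition of \cite{LR}, with $\beta_j=1$ and $K_j=S_{g_j}(\bar x)$. We omit the horizon terms and use the strong subdifferential for the objective too. Every strong KKT point solves \eqref{problem}. Indeed, if $y$ is feasible and $g_0(y)\le g_0(\bar x)$, then adding the subgradient inequalities, as in \cite{LR}, gives $(\gamma_0+\sum_j\mu_j\gamma_j)\|y-\bar x\|^2\le0$.

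Given $\phi_{j,k}\in\A_{\gamma_j}$, we denote by $(\mathrm P_k)$ the problem obtained by replacing each $g_j$ by $\phi_{j,k}$. Its KKT points are understood in the classical sense. The next result characterizes the solution of \eqref{problem} with no constraint qualification.

\begin{theorem}\label{theo:kkt}
For each $j\in I\cup\{0\}$, let $\phi_{j,k}\in\A_{\gamma_j}$ increase pointwise to $g_j$, with $\phi_{j,k}<g_j$. (Such sequences exist by Theorem \ref{theo:gradients}.) Then each $(\mathrm P_k)$ has exactly one KKT point $x^k$, and $x^k$ converges to the solution $\bar x$ of \eqref{problem}.
\end{theorem}

\begin{proof}
The point $\bar x$ is strictly feasible for $(\mathrm P_k)$, which therefore has a unique solution $x^k$. If constraint $j$ is active at $x^k$, then $\phi_{j,k}(\bar x)<\phi_{j,k}(x^k)$, and Lemma \ref{lem:gradient} gives $\langle\nabla\phi_{j,k}(x^k),\bar x-x^k\rangle<0$. So the Mangasarian-Fromovitz condition holds, and $x^k$ is a KKT point. By Lemma \ref{lem:gradient}, any KKT point of $(\mathrm P_k)$ is a strong one, and hence equals $x^k$.

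For $i\le k$ we have $\phi_{0,i}(x^k)\le g_0(\bar x)$, and $\phi_{j,i}(x^k)\le0$ for $j\in I$. Thus $\{x^k\}$ is bounded. Passing to a cluster point $x$ and then letting $i\to\infty$, we find that $x$ is feasible and $g_0(x)\le g_0(\bar x)$. Hence $x=\bar x$.
\end{proof}

Strong KKT points correspond to approximations along which the whole KKT system passes to the limit.

\begin{theorem}\label{theo:closure}
Let $\bar x$ be feasible for \eqref{problem}, let $\mu\in\R^I_+$, and put $J:=\{0\}\cup\{j:\mu_j>0\}$. The following are equivalent.
\begin{itemize}
\item[$(a)$] $\bar x$ is a strong KKT point with multiplier $\mu$.
\item[$(b)$] There are $\phi_{j,k}\in\A_{\gamma_j}$ epi-converging to $g_j$, and KKT points $x^k\to\bar x$ of $(\mathrm P_k)$ with multipliers $\mu^k\to\mu$, with two properties. For $j\in J$, we have $\phi_{j,k}(x^k)\to g_j(\bar x)$ and the sequence $\nabla\phi_{j,k}(x^k)$ is bounded. For $j\notin J$, we have $\mu^k_j\nabla\phi_{j,k}(x^k)\to0$.
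\end{itemize}
When they hold, one can take $x^k=\bar x$ and $\mu^k=\mu$ for all $k$.
\end{theorem}

\begin{proof}
Assume $(a)$, with subgradients $\xi_j$, $j\in J$. For $j\in J$, Corollary \ref{cor:jets}$(a)$ gives $\phi_{j,k}$ with value $g_j(\bar x)$ and gradient $\xi_j$ at $\bar x$. For $j\notin J$, take $\phi_{j,k}<g_j$ from Theorem \ref{theo:gradients}. Then $\bar x$ is a KKT point of every $(\mathrm P_k)$, with multiplier $\mu$.

Assume $(b)$. If $\mu_j>0$, then $\phi_{j,k}(x^k)=0$ for large $k$, so $g_j(\bar x)=0$. Along a subsequence, $\nabla\phi_{j,k}(x^k)\to\xi_j$ for all $j\in J$, and $\xi_j\in\partial_{\gamma_j}g_j(\bar x)$ by Proposition \ref{prop:closed}. Passing to the limit in the KKT equations gives $(a)$.
\end{proof}

\begin{example}
On $\R$, take $g_0(x)=(x-2)^2$, $I=\{1\}$ and $\gamma_0=\gamma_1=2$.

If $g_1(x)=x^2$, the solution $\bar x=0$ is not a classical KKT point. It is a strong one with $\mu_1=1$, since $\partial_2g_1(0)=\R$. By Theorem \ref{theo:closure}, it is a classical KKT point, with this multiplier, of analytic strongly quasiconvex programs whose data epi-converge to the given ones.

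If instead $g_1(x)=x^2-2$ for $|x|\le1$ and $g_1(x)=x^2$ otherwise, then $g_1\in\Q_2$ by Lemma \ref{lem:patch}. The solution is $\bar x=1$, and $g_1(\bar x)=-1$. No constraint is active, so $\bar x$ is not a strong KKT point. Theorem \ref{theo:kkt} still identifies it.
\end{example}

\section{Conclusions}\label{sec:7}

The proper lsc strongly quasiconvex functions with a given modulus are the proper epi-limits of the analytic ones, and the strong sublevel subdifferential is what the gradient becomes under these limits. Any property that is stable under epi-convergence therefore needs to be checked only for analytic members of the class.

We leave three questions open. The envelope of Theorem \ref{theo:envelope} requires the minimizer and projections onto subl,evel sets, so it is a theoretical tool, and a version computable from local information would be of interest. We do not know whether its estimates can be obtained without the logarithm and without loss of modulus. Finally, our characterization concerns $\partial^K_{\beta,\gamma}h(x)$ with $K=S_h(x)$, and we have no analogue for other choices of $K$.

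\begin{thebibliography}{99}

\bibitem{AE} \textsc{K. J. Arrow, A. C. Enthoven}, Quasi-concave programming, {\it Econometrica}, \textbf{29}, 779--800, (1961).

\bibitem{Att} \textsc{H. Attouch}, Convergence de fonctions convexes, des sous-diff\'erentiels et semi-groupes associ\'es, {\it C. R. Acad. Sci. Paris}, \textbf{284}, 539--542, (1977).

\bibitem{Az} \textsc{D. Azagra}, Global and fine approximation of convex functions, {\it Proc. Lond. Math. Soc.}, \textbf{107}, 799--824, (2013).

\bibitem{DV} \textsc{C. A. De Bernardi, L. Vesel\'y}, Extending quasiconvex functions from uniformly convex sets, arXiv:2603.05206, (2026).

\bibitem{GLM} \textsc{S.-M. Grad, F. Lara, R. T. Marcavillaca}, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, (2024).

\bibitem{GW} \textsc{R. E. Greene, H. Wu}, $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions, {\it Ann. Sci. \'Ecole Norm. Sup.}, \textbf{12}, 47--84, (1979).

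\bibitem{HL} \textsc{N. Hadjisavvas, F. Lara}, Characterizations of strongly quasiconvex functions, arXiv:2509.21580, (2025).

\bibitem{HLY} \textsc{N. T. V. Hang, F. Lara, N. D. Yen}, Discontinuous strongly quasiconvex functions, arXiv:2512.03934, (2025).

\bibitem{KL} \textsc{A. Kabgani, F. Lara}, Strong subdifferentials: theory and applications in nonconvex optimization, {\it J. Global Optim.}, \textbf{84}, 349--368, (2022).

\bibitem{Kan} \textsc{Y. Kannai}, Approximation of convex preferences, {\it J. Math. Econom.}, \textbf{1}, 101--106, (1974).

\bibitem{Lara} \textsc{F. Lara}, On strongly quasiconvex functions: existence results and proximal point algorithms, {\it J. Optim. Theory Appl.}, \textbf{192}, 891--911, (2022).

\bibitem{LMV} \textsc{F. Lara, R. T. Marcavillaca, P. T. Vuong}, Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions, {\it J. Optim. Theory Appl.}, \textbf{206}, article 60, (2025).

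\bibitem{LR} \textsc{F. Lara, A. Ramos}, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166, (2026).

\bibitem{MC} \textsc{A. Mas-Colell}, Continuous and smooth consumers: approximation theorems, {\it J. Econom. Theory}, \textbf{8}, 305--336, (1974).

\bibitem{MHSL} \textsc{J. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calder\'on, H. L\'opez-L\'azaro}, First-order characterizations of strong quasiconvexity with the exact modulus, arXiv:2611.17477, (2026).

\bibitem{NS} \textsc{N. M. Nam, J. Sharkansky}, On strong quasiconvexity of functions in infinite dimensions, arXiv:2409.17450, (2024).

\bibitem{P} \textsc{B. T. Polyak}, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, {\it Soviet Math. Dokl.}, \textbf{7}, 72--75, (1966).

\bibitem{RW} \textsc{R. T. Rockafellar, R. J.-B. Wets}. ``Variational Analysis''. Springer, Berlin, (1998).

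\bibitem{SV} \textsc{A. Seeger, M. Volle}, On a convolution operation obtained by adding level sets: classical and new results, {\it RAIRO Rech. Op\'er.}, \textbf{29}, 131--154, (1995).

\bibitem{VNC} \textsc{A. A. Vladimirov, Yu. E. Nesterov, Yu. N. Chekanov}, On uniformly quasiconvex functionals (in Russian), {\it Vestnik Moskov. Univ. Ser. XV Vychisl. Mat. Kibernet.}, no. 4, 18--27, (1978).

\bibitem{W} \textsc{H. Whitney}, Analytic extensions of differentiable functions defined in closed sets, {\it Trans. Amer. Math. Soc.}, \textbf{36}, 63--89, (1934).

\end{thebibliography}

\end{document}
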